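\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\Dtr}{D_{\mathrm{tr}}}
\newcommand{\KL}{\mathrm{KL}(\mathbb P\|\mathbb Q)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{How many non-Gaussian gates does it take\\ to learn a Gaussian state?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n$-mode bosonic Gaussian state can be learned to trace distance $\eps$ from $\Theta(n^2/\eps^2)$ copies, while Gaussian measurements need $\Omega(n^3/\eps^2)$. We determine how many non-Gaussian gates separate these two rates. The learner has unlimited adaptive Gaussian operations on all copies and an unlimited quantum processor. It pays only when one mode, of polynomially bounded mean energy, interacts with the processor.

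We prove that the advantage appears all at once, at $\widetilde\Theta(n^3/\eps)$ gates. Below this threshold, $\Omega(n^3/\eps^2)$ copies are still necessary, just as with no non-Gaussian gates at all. Above it, an explicit protocol learns every Gaussian state from $\widetilde O(n^2/\eps^2)$ copies. This protocol spends only about $\eps$ gates per input mode, because it imitates a controlled interferometer by homodyne detection and feed-forward. Adaptivity is necessary for this saving: if the Gaussian circuit is fixed in advance, the threshold moves to $\Theta(n^3/\eps^2)$.
\end{abstract}

\section{Introduction}

Beam splitters, squeezers and homodyne detectors are the routine tools of quantum optics, and together they generate the Gaussian operations. Photon counters, cubic phase gates, grid states and couplings to qubits lie outside this class. In many architectures they are the scarce components, so it is natural to count them, as one counts $T$ gates in a qubit circuit.

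Chen et al.~\cite{CMF} discovered that such components help even when the unknown state is itself Gaussian. Gaussian measurements need $\Omega(n^3/\eps^2)$ copies to learn an $n$-mode Gaussian state, which nearly matches the protocol of~\cite{BMEM}. Yet a non-Gaussian measurement learns passive states from $\widetilde O(n^2/\eps^2)$ copies. The unrestricted rate was later shown to be $\Theta(n^2/\eps^2)$ for all Gaussian states~\cite{CFG}.

These results describe two extremes. The lower bound simulates the measurement from samples of the Wigner function, and a single non-Gaussian gate invalidates that simulation. The optimal protocols apply an unrestricted operation to all $\Theta(n^3/\eps^2)$ input modes. We study the range in between.
\begin{center}\em
(1) How many non-Gaussian gates are needed before any copies are saved,\\
and how many to reach the optimal rate?\\
(2) Does the answer change if the Gaussian circuit can adapt to earlier outcomes?
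\end{center}
Our answers are as follows (see Table~\ref{tab}).
\begin{enumerate}
\item With fewer than $\widetilde\Omega(n^3/\eps)$ non-Gaussian gates, $\Omega(n^3/\eps^2)$ copies are necessary. The bound allows any amount of adaptivity, entanglement across copies, quantum memory and quantum computation.
\item With $\widetilde O(n^3/\eps)$ gates, $\widetilde O(n^2/\eps^2)$ copies suffice. The two numbers in question (1) therefore agree up to logarithms. At constant accuracy, copies plus gates always total $\widetilde\Omega(n^3)$.
\item If the Gaussian circuit is fixed in advance, both numbers are $\Theta(n^3/\eps^2)$. Feed-forward thus improves the dependence of the gate count on $\eps$ quadratically.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Gaussian circuit & Non-Gaussian gates & Copies\\
\midrule
Adaptive & none & $\widetilde\Theta(n^3/\eps^2)$ \cite{BMEM,CMF}\\
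 & at most $n^3/(\eps\,\mathrm{polylog})$ & $\Omega(n^3/\eps^2)$, Thm.~\ref{th:lower}\\
 & $\widetilde O(n^3/\eps)$ & $\widetilde O(n^2/\eps^2)$, Thm.~\ref{th:upper}\\
\midrule
Fixed & at most $cn^3/\eps^2$ & $\Omega(n^3/\eps^2)$, Thm.~\ref{th:static}\\
 & $O(n^3/\eps^2)$ & $\Theta(n^2/\eps^2)$ \cite{CFG}\\
\bottomrule
\end{tabular}
\caption{Learning an $n$-mode Gaussian state to trace distance $\eps$, when the energies of the state and at the gates are polynomial in $n/\eps$.}\label{tab}
\end{table}

\section{Preliminaries}

We write $\rho(\mu,\Sigma)$ for the Gaussian state with mean $\mu$ and covariance $\Sigma$. The vacuum has $\Sigma=I/2$, and valid covariances satisfy $\Sigma\pm\frac i2\Omega\ge0$, where $\Omega$ is the symplectic form. The \emph{occupation matrix} of a zero-mean state is $J_{ab}=\langle\hat a_b^\dagger\hat a_a\rangle$. The passive state with occupation matrix $\Lambda$ is the mixture of coherent states $\rho_\Lambda=\E|\xi\rangle\langle\xi|$, where $\xi$ is a circular complex Gaussian vector with covariance $\Lambda$.

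The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. To \emph{learn} a state is to output an estimate within trace distance $\Dtr\le\eps$ with probability at least $2/3$. The letters $c,C$ denote positive absolute constants. Under the promise $\|\Sigma\|\le\bar E$, tildes hide powers of $\log(n/\eps)$ and $\log\log\bar E$.

\paragraph{The model.} A \emph{protocol} holds $N$ copies of the state, finitely many vacuum modes, and a \emph{processor}, which is a quantum system with a separable Hilbert space and a fixed initial state. It takes a bounded number of steps, each chosen as a measurable function of the earlier outcomes. There are three kinds of step:
\begin{itemize}
\item a Gaussian unitary on the modes, or a homodyne measurement that consumes a mode;
\item any quantum instrument on the processor;
\item a \emph{non-Gaussian gate}: any quantum instrument on the processor and one mode.
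\end{itemize}
The instruments have countably many outcomes. The first two kinds of step are free, and $t$ denotes the largest number of non-Gaussian gates in a run. The protocol has \emph{gate energy} $E\ge1$ if, for each $j\le t$, the mode in the $j$-th gate has mean photon number at most $E$ just before and just after it. This mean is averaged over outcomes, and the bound is required for each state in the class being learned. Energy is unrestricted elsewhere.

A photon counter, a Kerr or cubic phase gate, a one-mode non-Gaussian ancilla and a qubit--oscillator gate each cost one gate. Any operation on $k$ modes costs at most $2k$, by swapping them into the processor and back.

\section{Results}

\subsection{Lower bound on the number of non-Gaussian gates}

\begin{theorem}[No advantage below the threshold]\label{th:lower}
There are constants $c,\eps_0>0$ such that the following holds for all $n\ge1$ and $\eps\le\eps_0$. Suppose a protocol with $N$ copies, $t$ non-Gaussian gates and gate energy $E$ learns every $n$-mode state $\rho_\Lambda$ with $\frac1{2n}I\le\Lambda\le\frac3{2n}I$. Then
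\[
N\ge c\,\frac{n^3}{\eps^2}\qquad\text{or}\qquad t\ge c\,\frac{n^3}{\eps\log^2(nE/\eps)}.
\]
\end{theorem}

The case $t=0$ recovers the bound of~\cite{CMF} for Gaussian measurements.

\begin{proof}[Proof sketch]
By teleportation, we replace the gates by $2t$ entangled pairs shared in advance with the processor. Each homodyne measurement then corresponds to a vector in the one-photon space. Part of this vector is orthogonal to everything used earlier, and that part acts as independent vacuum noise. A determinant shows that the remaining parts have total squared length $O(t\log(2tE))$, however the vectors are chosen.

We then split the score, the logarithmic derivative of the likelihood in $\Lambda$, into two terms. One is a sum of orthogonal increments, as for a Gaussian measurement. The other has trace norm nearly linear in $t+n^2$. Learning forces the score to have trace norm $\Omega(n^3/\eps)$, so one of the two must be large. The proof is in App.~\ref{app:lower}.
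\end{proof}

\subsection{A matching upper bound}

\begin{theorem}[Full advantage above the threshold]\label{th:upper}
For $\eps\le1/2$, there is a protocol that learns every $n$-mode Gaussian state with $\|\Sigma\|\le\bar E$ using
\[
N=O\Big(\frac{n^2}{\eps^2}\log^5\frac n\eps+(n+\log\log\log\bar E)\log\log\bar E\Big),\qquad
t=O\Big(\frac{n^3}{\eps}\log^3\frac n\eps\Big),
\]
and gate energy $\mathrm{poly}(n,\bar E,1/\eps)$.
\end{theorem}

\begin{proof}[Proof sketch]
Gaussian measurements determine everything accurately enough except the occupation matrix $J$ of the cold modes. To measure $J$, the processor holds a Hermitian matrix $X$ in superposition. If each copy passes through a weak interferometer controlled by $X$, then the momentum conjugate to $X$ shifts in proportion to $J$. Done directly, this costs $\Theta(n)$ gates per copy.

However, the copies are discarded afterwards, so we may measure them on the way, provided that the measurement adds no dephasing of $X$. We run a Kalman filter with an $X$-dependent prior on $L$ copies at a time. The filter multiplies functions of $X$ only by numbers that have already been measured, which is a Gaussian operation. Gates are needed only to start and stop the filter, and one can take $L\gtrsim1/\eps$. The proof is in App.~\ref{app:upper}.
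\end{proof}

\subsection{The role of adaptivity}

Call a protocol \emph{static} if the order of its steps, the modes they act on, and its Gaussian unitaries up to displacements are all fixed in advance. Displacements and instruments may still depend on outcomes.

\begin{theorem}[Threshold for a fixed Gaussian circuit]\label{th:static}
For $\eps\le\eps_0$, a static protocol of finite gate energy that learns the states in Theorem~\ref{th:lower} has $N+t\ge cn^3/\eps^2$.
\end{theorem}

This bound has no logarithms and does not depend on the gate energy. It is tight, because one can swap $O(n^2/\eps^2)$ copies into the processor and run the protocol of~\cite{CFG}.

\begin{proof}[Proof sketch]
The processor now has access to a fixed set of $O(t)$ input modes. The rest of the input is seen only through homodyne detection. Each of these $O(t)$ modes contributes at most as much Fisher information, up to a constant, as the bound for one homodyned copy. See App.~\ref{app:static}.
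\end{proof}

\section{Discussion}

\subsection{Prior work and context}

The closest work is~\cite{CMF}, which introduced the non-Gaussian advantage and the near-vacuum passive states that exhibit it. Later papers quantified the roles of energy~\cite{CGYZ} and of entanglement across copies~\cite{CMMP,Rub1,Rub2}. Bounds for $k$-copy measurements do not apply in our model, where entangling the copies is free. Wang and Zhou~\cite{WZ} bound the Fisher information of purely Gaussian measurements on weak thermal light. To our knowledge, no earlier work bounds the number of non-Gaussian gates that the learner needs, beyond showing that it is nonzero. Such gates have been counted in the preparation of the unknown state~\cite{MMB}, and Theorem~\ref{th:static} is close in spirit to the compression argument used there.

Our lower bound borrows teleportation~\cite{BK}, the integration by parts behind the van Trees inequality~\cite{GL}, the logarithmic bound on triangular truncation~\cite{KP}, and the method of mixtures~\cite{APS}. The meter in our protocol follows Arthurs and Kelly~\cite{AK} and quantum gradient estimation~\cite{Jor,ACGN}. The filter is the classical innovations recursion~\cite{Kai}. Dyadic bands of occupation numbers also appear in~\cite{Rub2}. The new ingredients are the score bound for adaptive protocols (Proposition~\ref{pr:score}) and the use of the filter to save gates (Lemma~\ref{le:filter}).

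\subsection{Open problems}

\paragraph{Energy and rounds.} Theorem~\ref{th:lower} says little when the gate energy is exponentially large. Can such energies lower the threshold? It is also open how the threshold moves from $n^3/\eps^2$ to $n^3/\eps$ as more rounds of feed-forward are allowed.

\paragraph{Implementation.} A free processor strengthens our lower bounds. It also means that Theorem~\ref{th:upper} counts only interactions between the light and the processor, and ignores the processor's internal work. The protocol further assumes lossless optics. Its cost under loss, or in a fixed gate set, remains to be determined.

\appendix

\section{Notation and known results}

Hermitian $n\times n$ matrices form a real Euclidean space of dimension $n^2$ under the Frobenius inner product. A standard Gaussian vector $\Delta$ in this space has $\E\|\Delta\|^2\le Cn$. The operator-norm unit ball has a symmetric $\frac12$-net with at most $e^{Cn^2}$ points. Success probabilities are boosted in the usual way: repeat, and keep an estimate that is close to a majority of the estimates.

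For probability measures $\mathbb P,\mathbb Q$ and random variables $Y_1,\dots,Y_d$, the Donsker--Varadhan inequality gives
\begin{equation}\label{eq:DV}
\E_{\mathbb P}\max_iY_i\le\KL+\log d+\max_i\log\E_{\mathbb Q}e^{Y_i}.
\end{equation}

\begin{fact}[{\cite[Thm.~1]{CMF} with \cite[Thm.~1.8]{AAL}}]\label{f:pilot}
Let $\|\Sigma\|\le\bar E$ and $\eta\le1/4$. Gaussian measurements on $O(n^2/\eta^2+(n+\log\log\log\bar E)\log\log\bar E)$ copies of $\rho(\mu,\Sigma)$ yield, with probability $0.9$, estimates with
\[
\|\Sigma_0^{-1/2}(\mu-\mu_0)\|\le\eta,\qquad\|\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}-I\|_F\le\eta.
\]
\end{fact}
The first reference learns the Wigner distribution in total variation distance. The second bounds both errors by $200$ times that distance, when it is at most $1/600$.

\begin{fact}[{\cite[Thm.~8]{BMEM}}]\label{f:pert}
For any two Gaussian states,
\[
\Dtr(\rho(\mu_1,\Sigma_1),\rho(\mu_2,\Sigma_2))\le\tfrac1{\sqrt2}\|\Sigma_1^{-1/2}(\mu_1-\mu_2)\|+\tfrac{1+\sqrt3}8\Tr\big[(\Sigma_1^{-1}+\Sigma_2^{-1})|\Sigma_1-\Sigma_2|\big].
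\]
\end{fact}

\begin{fact}[\cite{Mon,Saf}]\label{f:qfi}
If $\Sigma+\frac i2\Omega>0$, the quantum Fisher information of $\rho(0,\Sigma+xZ)$ at $x=0$ is $F=\frac12\ip Z{\mathcal M_\Sigma^{-1}Z}$, where $Z$ is viewed as a vector and
\[
\mathcal M_\Sigma=\Sigma\otimes\Sigma-\tfrac14\Omega\otimes\Omega=\tfrac12(\Sigma+\tfrac i2\Omega)^{\otimes2}+\tfrac12(\Sigma-\tfrac i2\Omega)^{\otimes2}.
\]
It bounds the Fisher information of every measurement, and $\|\partial_x\rho\|_1\le\sqrt F$.
\end{fact}

Suppose $\Sigma$ is thermal, with variance $\nu_a$ on mode $a$. Split each $2\times2$ block $Z_{ab}$ into a part $Z^+_{ab}$ that commutes with $\Omega$ and a part $Z^-_{ab}$ that anticommutes with it. Then
\begin{equation}\label{eq:metric}
\ip Z{\mathcal M_\Sigma^{-1}Z}=\sum_{a,b}\Big(\frac{\|Z^+_{ab}\|_F^2}{\nu_a\nu_b-1/4}+\frac{\|Z^-_{ab}\|_F^2}{\nu_a\nu_b+1/4}\Big).
\end{equation}
The commuting part of a covariance matrix is the real form of $\frac12I+J$.

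The next function serves both as the prior in the lower bounds and as the meter in the upper bound.

\begin{lemma}\label{le:bump}
There is a real Lipschitz function $\phi$ on Hermitian $n\times n$ matrices, supported on $\|X\|\le1/2$, with $\int\phi^2=1$ and $\int\|\nabla\phi\|_F^2\le Cn^3$.
\end{lemma}
\begin{proof}
Let $\pi$ be the centered Gaussian density with variance $c/n$ per coordinate, with $c$ so small that $\|X\|\le1/4$ has probability at least $1/2$. Then $\int\|\nabla\sqrt\pi\|_F^2=n^3/(4c)$. Multiply $\sqrt\pi$ by the $4$-Lipschitz function $\min\{1,(2-4\|X\|)_+\}$ and normalize.
\end{proof}

\section{Lower bounds}\label{app:lower}

Throughout this appendix, $M=nN$ is the number of signal modes.

\subsection{A normal form}

A \emph{normal protocol} with parameters $m$ and $\nu\ge1$ first prepares $m$ two-mode squeezed vacua with quadrature variance $\nu$. One half of each pair joins the processor. The other half receives Gaussian noise of variance $1/\nu$ in both quadratures, through a coupling to two vacuum modes that are never used again. After this the protocol takes only free steps. It eventually homodynes all $K$ modes available to it: the signal, the ancillas and the noisy halves.

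\begin{lemma}\label{le:normal}
Let $\beta>0$. A protocol with $t$ gates and gate energy $E$ can be simulated, to total variation distance $\beta$ on each state of the class, by a normal protocol with $m=2t$ and $\nu=O(1+t^2E/\beta^2)$. A static protocol stays static.
\end{lemma}
\begin{proof}
For each gate, teleport the mode into the processor, apply the gate there, and teleport it back~\cite{BK}. The processor rounds its Bell outcomes to a grid of spacing $\nu^{-1/2}$. On the optical side this takes only a beam splitter, homodyne measurements and a displacement.

Each teleportation adds Gaussian noise of variance $O(1/\nu)$ and a rounding displacement of size $O(\nu^{-1/2})$. If a mode of a joint pure state $\psi$ has mean photon number at most $E$, then displacing it by $\zeta$ moves $\psi$ by at most $C|\zeta|\sqrt E$. Replace the gates one at a time, starting from the last, so that each error is evaluated on a state of the original protocol. The total error is $O(t\sqrt{E/\nu})$. Finally, homodyne all leftover modes.
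\end{proof}

\subsection{The geometry of a transcript}

Fix a normal protocol. Regard all $K+3m$ modes, before the pairs are prepared, as input modes. Their one-photon space $\C^{K+3m}$ contains the signal space $\C^M$. For a vector $w$ in it, put $\hat q(w)=\hat a(w)+\hat a(w)^\dagger$ and $|w\rangle=\hat q(w)|0\rangle$. Two such quadratures commute exactly when $\ip w{w'}$ is real. We use the same letter for a complex subspace and its orthogonal projection.

Along a fixed transcript, the homodyne detectors measure commuting, linearly independent affine functions of the input quadratures. By Gram--Schmidt, we may record the $k$-th outcome as the value $y_k$ of $\hat q(e_k)$, with $e_1,\dots,e_K$ orthonormal. Let $\mathcal F_k$ be everything observed before the $k$-th homodyne measurement, and let $\mathcal F_{K+1}$ be the whole transcript. Then $e_k$ is $\mathcal F_k$-measurable.

We may assume that
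\begin{equation}\label{eq:split}
\text{the projection of each $e_k$ onto $\C^M$ has squared norm at most $1/M$.}
\end{equation}
To arrange this, squeeze and displace the mode about to be measured so that its outcome would be $y_k$. Spread it evenly over $M$ modes with a real orthogonal interferometer and $M-1$ new vacua, and homodyne all of them. The old outcome is a function of the new ones. Static protocols remain static.

Let $H_0$ be the one-photon space of the $2m$ modes from which the pairs are made. The processor's halves involve only these modes. Put
\[
\Pi_k=\mathrm{span}(e_1,\dots,e_k),\quad H_k=\mathrm{span}(H_0,\Pi_k),\quad R=I-\Pi_K,\quad\kappa_k=\|(I-H_{k-1})e_k\|^2.
\]
Thus $R$ has rank $3m$. Set $s=2m\log(1+2\nu^2)$, so that $s\ge2m$.

\begin{lemma}\label{le:det}
On every transcript, $\Pi_K\cap H_0=\{0\}$ and $\sum_k(1-\kappa_k)\le\sum_k\log(1/\kappa_k)\le s$.
\end{lemma}
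\begin{proof}
Every $w\in\Pi_K$ is obtained by applying to the vacuum a complex combination of quadratures of the $K$ available modes. Let $\alpha\in\C^{2m}$ collect the coefficients on the noisy halves. Then $\|H_0w\|^2\le2\nu\|\alpha\|^2$, while the component of $w$ on the noise modes has squared norm $\|\alpha\|^2/\nu$. Hence
\[
\|(I-H_0)w\|^2\ge\|w\|^2/(1+2\nu^2).
\]
The product of the $\kappa_k$ is the Gram determinant of the vectors $(I-H_0)e_k$. This Gram matrix has at most $2m$ eigenvalues different from $1$, and each is at least $1/(1+2\nu^2)$.
\end{proof}

The POVM density of a partial transcript $\mathcal F_k$ has the form
\begin{equation}\label{eq:povm}
\mathsf M_k=\mathsf B_k\prod_{j<k}\delta(\hat q(e_j)-y_j),
\end{equation}
where $0\le\mathsf B_k\le I$ acts on the processor's halves and commutes with the measured quadratures. In particular, $\mathsf M_k$ acts trivially on the modes orthogonal to $H_{k-1}$. Write $\mathsf M=\mathsf M_{K+1}$.

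Let $\mathbb P$ be the law of the transcript on the vacuum input, and let $\E$ denote its expectation. By Lemma~\ref{le:det}, no nonzero complex combination of the quadratures of the processor's halves maps $|0\rangle$ into $\Pi_K$. So the Gaussian state of these halves, conditioned on the values of the $\hat q(e_j)$, is faithful. Hence $\langle0|\mathsf M_k|0\rangle=0$ only if $\mathsf M_k=0$, and we discard such transcripts.

Define a random vector $g$ and a random matrix $A$ by
\[
\ip gw=\frac{\langle0|\mathsf M|w\rangle}{\langle0|\mathsf M|0\rangle},\qquad
\ip{w'}{Aw}=\frac{\langle w'|\mathsf M|w\rangle}{\langle0|\mathsf M|0\rangle},
\]
and put $G=\sum_ky_ke_k$. Positivity, completeness and $\mathsf M\hat q(e_k)=y_k\mathsf M$ give
\begin{equation}\label{eq:A}
A\ge gg^\dagger,\qquad\E A=I,\qquad\Pi_Kg=G,\qquad A\Pi_K=gG^\dagger.
\end{equation}
The matrix $\E[A|\mathcal F_k]$ is given by the same formula with $\mathsf M_k$ in place of $\mathsf M$. Therefore
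\begin{equation}\label{eq:fresh}
\E[A|\mathcal F_k]\,f=f\qquad\text{for all }f\perp H_{k-1}.
\end{equation}

Let $\mathbb Q$ be the law under which each $y_k$ is standard normal and independent of $\mathcal F_k$, while the processor's outcomes keep their conditional laws from $\mathbb P$.

\begin{lemma}\label{le:energy}
$\E\Tr(RA)\le3s$ and $\KL\le2s$.
\end{lemma}
\begin{proof}
Write $e_k=f+w$ with $w=H_{k-1}e_k$. The operator $\mathsf M_k$ acts trivially on the mode $f$ and commutes with $\hat q(e_k)$, hence also with $\hat q(w)$. So, given $\mathcal F_k$, the outcome $y_k$ is a centered normal variable of variance $\kappa_k$ plus an independent variable. Its conditional second moment is at least $\kappa_k$, and its conditional differential entropy is at least $\frac12\log(2\pi e\kappa_k)$. By~\eqref{eq:A} and Lemma~\ref{le:det},
\[
0\le\E\Tr(RA)=3m-\sum_k\E(y_k^2-1)\le3m+s.
\]
The chain rule and the left inequality now give
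\[
\KL\le\tfrac12\sum_k\E\big(y_k^2-1+\log(1/\kappa_k)\big)\le\tfrac12(3m+s).\qedhere
\]
\end{proof}

\subsection{Bounding the score}

We need two elementary estimates. Put $\ell=6+2\log_2(M+1)$.

\begin{lemma}\label{le:tri}
If $Z$ has rank at most $M$ and $P_1\le P_2\le\cdots$ are orthogonal projections, then $\|\sum_kP_kZe_ke_k^\dagger\|\le\frac\ell2\|Z\|$.
\end{lemma}
\begin{proof}
Take $\|Z\|=1$ and $P_0=0$. For an interval $\mathcal I$ of indices, let $T_{\mathcal I}$ be the sum of $(P_j-P_{j-1})Ze_ke_k^\dagger$ over $j\le k$ in $\mathcal I$. The weights $\|Ze_k\|^2$ are at most $1$ and sum to at most $M$. Cut the indices into at most $M+1$ intervals of weight at most $2$. On each of them, $\|T_{\mathcal I}\|\le\|T_{\mathcal I}\|_F\le\sqrt2$.

For adjacent intervals, $T_{\mathcal I\cup\mathcal I'}$ equals $T_{\mathcal I}+T_{\mathcal I'}$ plus one rectangular block of $Z$. The first two terms have orthogonal domains and orthogonal ranges, so $\|T_{\mathcal I\cup\mathcal I'}\|\le\max(\|T_{\mathcal I}\|,\|T_{\mathcal I'}\|)+1$. Merge the intervals in pairs $\lceil\log_2(M+1)\rceil$ times.
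\end{proof}

\begin{lemma}\label{le:mix}
Let $h_k$ be $\mathcal F_k$-measurable vectors with $\sum_kh_kh_k^\dagger\le I$ and $\sum_k\|h_k\|^2\le b$ on every transcript. Then $v=\sum_ky_kh_k$ satisfies $\E_{\mathbb Q}e^{\|v\|^2/4}\le e^{b/2}$.
\end{lemma}
\begin{proof}
View the vectors as real and put $\Gamma=\sum_kh_kh_k^T\le I$. For fixed $\zeta$ we have $\E_{\mathbb Q}\exp(\zeta^Tv-\frac12\zeta^T\Gamma\zeta)=1$. Averaging over a standard Gaussian $\zeta$ gives
\[
\E_{\mathbb Q}\big[\det(I+\Gamma)^{-1/2}\exp(\tfrac12v^T(I+\Gamma)^{-1}v)\big]=1.
\]
Now use $\det(I+\Gamma)\le e^b$ and $I+\Gamma\le2I$.
\end{proof}

For a Hermitian matrix $Z$ on $\C^M$, extended by zero, define the \emph{score} $\mathcal S(Z)=\Tr[Z(A-I)]$.

\begin{proposition}\label{pr:score}
For every normal protocol, with $\Delta$ ranging over Hermitian $n\times n$ matrices,
\[
\E\sup_{\|\Delta\|\le1}|\mathcal S(\Delta\otimes I_N)|\le C\big(n^{3/2}\sqrt N+\ell\,(s+n^2)\big).
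\]
\end{proposition}

\begin{proof}
\textbf{Part 1: An exact decomposition.} Let $Z=\Delta\otimes I_N$. By~\eqref{eq:A},
\begin{equation}\label{eq:Adec}
A=gG^\dagger+Gg^\dagger-GG^\dagger+RAR.
\end{equation}
Write $ZG=\sum_ky_k\Pi_kZe_k+v+u$, where
\[
v=\sum_ky_kh_k,\qquad h_k=(H_k-\Pi_k)Ze_k,\qquad u=\sum_ky_k(I-H_k)Ze_k.
\]
Put $Z_{kk}=\ip{e_k}{Ze_k}$ and $d=\sum_kZ_{kk}(y_k^2-1)$. Since
\[
2\re\sum_ky_k\ip g{\Pi_kZe_k}=\ip G{ZG}+\sum_kZ_{kk}y_k^2,
\]
we obtain
\begin{equation}\label{eq:dec}
\mathcal S(Z)=2\re\ip gu+2\re\ip Gv+2\re\ip{Rg}v+d+\Tr[ZR(A-I)R].
\end{equation}
Each of the five terms is real-linear in $\Delta$.

\medskip\noindent\textbf{Part 2: The first term.} With $H_{K+1}=I$, we have $u=\sum_{k\le K+1}u_k$, where
\[
u_k=(H_k-H_{k-1})Z\sum_{j<k}y_je_j.
\]
The vector $u_k$ is $\mathcal F_k$-measurable and orthogonal to $H_{k-1}$. By~\eqref{eq:fresh}, $\E\ip{u_j}{Au_k}=\E\ip{u_j}{u_k}$ for $j\le k$. Hence
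\[
\E|\ip gu|^2\le\E\ip u{Au}=\E\|u\|^2.
\]
By Lemma~\ref{le:tri}, the vectors $(I-H_k)Ze_k/(\ell\|\Delta\|)$ satisfy Lemma~\ref{le:mix} with $b=N\|\Delta\|_F^2/(\ell\|\Delta\|)^2$. Then~\eqref{eq:DV} and Lemma~\ref{le:energy} give
\[
\E\|u\|^2\le2N\|\Delta\|_F^2+8\ell^2s\|\Delta\|^2.
\]
The squared Euclidean norm of a linear functional is its mean square at a standard Gaussian $\Delta$. Also, $\|\Delta\|\le1$ implies $\|\Delta\|_F\le\sqrt n$. Therefore
\[
\E\sup_{\|\Delta\|\le1}|\re\ip gu|\le C\sqrt n\,\sqrt{n^2N+\ell^2sn}\le C\big(n^{3/2}\sqrt N+\ell(s+n^2)\big).
\]

\medskip\noindent\textbf{Part 3: The other terms.} Fix $\|\Delta\|\le1$ and put $\Gamma=\sum_kh_kh_k^\dagger$. Lemma~\ref{le:tri}, applied to $(H_k)$ and to $(\Pi_k)$, gives $\Gamma\le\ell^2I$. Now $h_j\perp e_k$ for $j\ge k$, and $h_j\in H_{k-1}$ for $j<k$. So $\ip{e_k}{\Gamma e_k}\le\ell^2\|H_{k-1}e_k\|^2=\ell^2(1-\kappa_k)$, and
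\[
\Tr\Gamma=\Tr(R\Gamma)+\sum_k\ip{e_k}{\Gamma e_k}\le\ell^2(3m+s)\le3\ell^2s.
\]
We claim that
\begin{equation}\label{eq:three}
\E_{\mathbb Q}\exp\frac{\|v\|^2}{4\ell^2}\le e^{3s/2},\qquad
\E_{\mathbb Q}\exp\Big(\frac{\re\ip Gv}\ell-\frac{\|v\|^2}{2\ell^2}\Big)\le1,\qquad
\E_{\mathbb Q}e^{d/4}\le e^{1/8}.
\end{equation}
The first bound is Lemma~\ref{le:mix}. For the second, write $\re\ip Gv=\sum_ky_kb_k$ with $b_k=\re\ip{e_k}v$. Only terms $j<k$ of $v$ contribute to $b_k$, so it is $\mathcal F_k$-measurable, and $\sum_kb_k^2\le\|v\|^2$. The exponential martingale gives the bound. For the third, \eqref{eq:split} gives $|Z_{kk}|\le1/M$, and $\sum_k|Z_{kk}|\le M$. Thus $\sum_kZ_{kk}^2\le1$. Apply, one outcome at a time, the bound $\E_{\mathbb Q}e^{x(y_k^2-1)}\le e^{2x^2}$ for $|x|\le1/4$.

Apply~\eqref{eq:DV} to each exponent in~\eqref{eq:three} over a symmetric $\frac12$-net. The supremum of a seminorm over the unit ball is at most twice its maximum over the net. Hence
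\[
\E\sup\|v\|^2\le C\ell^2(s+n^2),\qquad\E\sup|\re\ip Gv|\le C\ell(s+n^2),\qquad\E\sup|d|\le C(s+n^2).
\]
Since $\E\|Rg\|^2\le\E\Tr(RA)\le3s$, Cauchy--Schwarz bounds the expected supremum of the third term of~\eqref{eq:dec} by $C\ell(s+n^2)$. The last term is at most $\Tr(RA)+3m$ in absolute value, which has expectation $O(s)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

Let $C_0$ be a large constant, and take $\eps_0\le1/C_0$. For Hermitian $X$ with $\|X\|\le1/2$, put
\[
\Lambda_X=\tfrac1n(I+C_0\eps X).
\]
The state $\rho_\Lambda$ has vacuum probability $p_0=\det(I+\Lambda)^{-1}$ and one-photon block $p_0Q$, where $Q=\Lambda(I+\Lambda)^{-1}$. In our family, $p_0\ge e^{-3/2}$ and $\|Q\|_1\le3/2$. Since $\Lambda-\Lambda'=(I+\Lambda)(Q-Q')(I+\Lambda')$, we get $\|\Lambda-\Lambda'\|_1\le C\Dtr(\rho_\Lambda,\rho_{\Lambda'})$. So trace distance $O(\eps)$ implies
\[
\|X-X'\|_F^2\le\|X-X'\|_1\le Cn/C_0.
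\]

Boost the learner to failure probability $1/C_0$, which multiplies $N$ and $t$ by a constant. Then apply Lemma~\ref{le:normal} with $\beta=1/C_0$. We obtain a normal protocol with $s=O(t\log(2+tE))$ and an estimator with $\|\hat X\|\le1/2$ whose mean squared Frobenius error is at most $Cn/C_0$ for every $X$.

Let $p_X(z)$ be the density of its transcript $z$, and take $\phi$ from Lemma~\ref{le:bump}. Integration by parts gives
\[
n^2=\iint\big\langle\hat X(z)-X,\ \nabla_X\big(\phi(X)^2p_X(z)\big)\big\rangle\,dX\,dz.
\]
By Cauchy--Schwarz, the part in which the gradient falls on $\phi^2$ is at most $C\sqrt{n/C_0}\sqrt{n^3}$. Fix $C_0$ so that this is at most $n^2/2$. Since $\|\hat X-X\|\le1$, some $X$ satisfies
\begin{equation}\label{eq:need}
\int\|\nabla_Xp_X(z)\|_1\,dz\ge n^2/2.
\end{equation}

We now relate this gradient to the score. Adding a small independent random displacement shows that, for $\Lambda>0$ on $\C^M$,
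\begin{equation}\label{eq:heat}
\frac{d}{dx}\rho_{\Lambda+xZ}\Big|_{x=0}=\E_\xi\,D(\xi)\Big(\sum_{a,b}Z_{ab}\,\hat a_a^\dagger|0\rangle\langle0|\hat a_b-\Tr Z\,|0\rangle\langle0|\Big)D(\xi)^\dagger,
\end{equation}
where $\xi$ has covariance $\Lambda$ and $D(\xi)$ is the displacement operator. This holds first for $Z\ge0$, and then for all Hermitian $Z$ by linearity. For each $\xi$, the protocol preceded by $D(\xi)$ is again normal, with the same $m$ and $\nu$. By~\eqref{eq:heat}, the derivative of the transcript density along $Z$ is the average over $\xi$ of $\langle0|\mathsf M|0\rangle\,\mathcal S(Z)$ for these protocols.

Proposition~\ref{pr:score}, the duality of the trace and operator norms, and~\eqref{eq:need} now give
\[
n^3\le C\eps\Big(n^{3/2}\sqrt N+\log(2nN)\big(t\log(2+tE)+n^2\big)\Big).
\]
Suppose $N<cn^3/\eps^2$ for a small $c$. Then the term with $\sqrt N$ contributes at most $n^3/3$, and $\log(2nN)\le C\log(n/\eps)$. For small $\eps_0$, the term with $n^2$ also contributes at most $n^3/3$. Hence
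\[
t\log(2+tE)\ge\frac{cn^3}{\eps\log(n/\eps)}.
\]
Either $t\ge n^3/\eps$, or $\log(2+tE)\le C\log(nE/\eps)$. The theorem follows in both cases.\qed

\subsection{Proof of Theorem~\ref{th:static}}\label{app:static}

Proceed as above up to~\eqref{eq:need}, with $m=O(t)$. Let $F(Z)$ be the Fisher information of the transcript at $\Lambda_X\otimes I_N$ in the direction $Z$. Let $B$ run over an orthonormal basis of Hermitian $n\times n$ matrices. By Cauchy--Schwarz, \eqref{eq:need} implies
\begin{equation}\label{eq:needF}
n^3\le C\frac{\eps^2}{n^2}\sum_BF(B\otimes I_N).
\end{equation}

In a static protocol, the $e_k$ and $R$ depend neither on the transcript nor on $\xi$. Let $P$ be the projection of the subspace $R$ onto $\C^M$, so $\dim P\le3m$. Split $Z=B\otimes I_N$ into $Z_1=(I-P)Z(I-P)$ and $Z_2=Z-Z_1$.

Since $RZ_1=0$, Eq.~\eqref{eq:Adec} gives $\mathcal S(Z_1)=\ip G{Z_1G}-\Tr Z_1$. Summing~\eqref{eq:povm} over the processor's outcomes shows that the $y_k$ are now independent standard normals under $\mathbb P$. So $\E\mathcal S(Z_1)^2\le2\|Z_1\|_F^2\le2N$ for every $\xi$. By~\eqref{eq:heat} and Cauchy--Schwarz, $F(Z_1)\le2N$.

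For $Z_2$, use Fact~\ref{f:qfi}, Eq.~\eqref{eq:metric} and $\Lambda_X\ge I/(2n)$. They give $F(Z_2)\le2n\|Z_2\|_F^2\le4n\|PZ\|_F^2$. Since $\sum_BB^2=nI$, we have $\sum_B\|PZ\|_F^2\le3mn$. Thus $\sum_BF(Z)\le Cn^2(N+m)$, and~\eqref{eq:needF} finishes the proof.\qed

\section{Upper bound}\label{app:upper}

For Hermitian $X$ with $\|X\|\le1/2$, define
\[
R(X)=\begin{pmatrix}X&\sqrt{I-X^2}\\\sqrt{I-X^2}&-X\end{pmatrix},\qquad\iota=\begin{pmatrix}I_n\\0\end{pmatrix}.
\]
Then $R=R^\dagger$, $R^2=I$ and $\iota^\dagger R\iota=X$. Differentiating the power series of $\sqrt{I-X^2}$ in a direction $B$ shows that $\partial_BR\,\iota$ has norm at most twice that of $B$, in both the operator and Frobenius norms. An isometry between one-photon spaces acts on states by passive optics with vacuum ancillas.

\subsection{Controlled interferometers from feed-forward}

\begin{lemma}\label{le:filter}
For each integer $L\ge1$ there is an $L$-periodic sequence of unit vectors $g_l\in\C^4$ with
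\[
\|\im g_l\|\le1/L,\qquad\theta_l:=\ip{\re g_l}{\im g_l}\ge1/(60L),
\]
and with the following property. Let the processor hold $X$ in superposition, and let $L$ divide $N$. Consider the channel that applies, controlled on $X$, the isometry
\[
V_l(X)=\re g_l\otimes\iota+i\im g_l\otimes R(X)\iota
\]
to the $l$-th of $N$ copies of $\rho(0,\Sigma)$, and then discards all modes. If $\|\Sigma\|\le E_0$, this channel can be implemented to trace distance $\beta$ with $16nN/L+8n^2$ gates and gate energy $\mathrm{poly}(n,N,E_0,1/\beta)$.
\end{lemma}

\begin{proof}
\textbf{Part 1: A unitary matrix.} Let the row vectors $c_1,\dots,c_{4L}$ cycle through $(1,0)$, $(0,1)$, $(-1,0)$, $(0,-1)$, and put
\[
S_k=L\begin{pmatrix}2&-i\\i&2\end{pmatrix}+\sum_{j\le k}c_j^Tc_j\ge LI,\qquad v_k=1+c_kS_{k-1}^{-1}c_k^T\in[1,2].
\]
For inputs $\alpha\in\C^{4L}$ and $\gamma\in\C^2$, set $w_0=S_0^{-1/2}\gamma$ and
\begin{equation}\label{eq:kalman}
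y_k=\alpha_k+c_kw_{k-1},\qquad w_k=w_{k-1}-S_k^{-1}c_k^Ty_k.
\end{equation}
Completing the square, with $1-c_kS_k^{-1}c_k^T=1/v_k$, gives
\[
w_{k-1}^\dagger S_{k-1}w_{k-1}+|\alpha_k|^2=w_k^\dagger S_kw_k+|y_k|^2/v_k.
\]
So the linear map $U:(\alpha,\gamma)\mapsto\big((y_k/\sqrt{v_k})_k,\ S_{4L}^{1/2}w_{4L}\big)$ is unitary.

Fix $l\le L$ and put $j=4l-4$. Let $f_l$ be the input with $\alpha_{j+1}=\dots=\alpha_{j+4}=\frac12$ and all other entries zero. By~\eqref{eq:kalman}, $S_kw_k=S_{k-1}w_{k-1}-c_k^T\alpha_k$. On the input $f_l$, the vector $-2S_kw_k$ therefore visits $(1,0)^T$, $(1,1)^T$, $(0,1)^T$ and returns to zero. The only nonzero outputs are
\begin{align*}
y_{j+1}&=\tfrac12,&y_{j+2}&=\tfrac12-\tfrac12(S_{j+1}^{-1})_{21},\\
y_{j+3}&=\tfrac12+\tfrac12(S_{j+2}^{-1})_{11}+\tfrac12(S_{j+2}^{-1})_{12},&y_{j+4}&=\tfrac12+\tfrac12(S_{j+3}^{-1})_{22}.
\end{align*}
Let $g_l$ consist of these four coordinates of $Uf_l$. We have $(S_k^{-1})_{12}=-(S_k^{-1})_{21}=iL/\det S_k$ and $3L^2\le\det S_k\le15L^2$. Thus $y_{j+1}$ and $y_{j+4}$ are real. The other two have real part at least $\frac12$ and imaginary part in $[\frac1{30L},\frac1{6L}]$. Since $1\le v_k\le2$, the bounds on $g_l$ follow.

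\medskip\noindent\textbf{Part 2: Its action on light.} A \emph{register} consists of $2n$ pairs of modes $(\hat a_i,\hat b_i)$. The real and imaginary parts of the operators $\hat a_i+\hat b_i^\dagger$ form a complete set of commuting quadratures. So the state of a register is a wavefunction of a vector $\alpha\in\C^{2n}$, and the vacuum is proportional to $e^{-\|\alpha\|^2/2}$. An invertible linear substitution of the variables of several registers, normalized by its Jacobian, is a Gaussian unitary. A substitution by a unitary matrix $T$ is the passive transformation $\hat a\mapsto T\hat a$, $\hat b\mapsto\overline T\hat b$, and it fixes the vacuum with no phase.

For a complex matrix $T$, put $T[R]=\re T\otimes I+i\im T\otimes R$. This acts as $T$ on the $+1$ eigenspace of $R$ and as $\overline T$ on the $-1$ eigenspace. So $T\mapsto T[R]$ preserves products and unitarity.

For each block of $L$ copies, take $4L$ registers $\alpha_k$ and two registers $\gamma$. Spread copy $l$ over four registers by the isometry $f_l\otimes\iota$ into the $\hat a$ modes, and leave all other modes in the vacuum. The substitution $U[R(X)]$ then has the net effect of applying $V_l(X)$ to copy $l$, within its own four registers.

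\medskip\noindent\textbf{Part 3: Implementation.} At the start, the processor writes the $4n^2$ real parameters of $R(X)$ into a \emph{table} of position-squeezed modes, by controlled displacements. After the last block it undoes these displacements. This costs $8n^2$ gates. Suppose for now that the table is infinitely squeezed. Run each block as follows.
\begin{enumerate}
\item The processor prepares the two registers $w=S_0^{-1/2}[R]\gamma$ from the vacuum and swaps them out. This costs $8n$ gates.
\item For $k=1,\dots,4L$, add $c_kw$ to the register $\alpha_k$ and homodyne that register, obtaining $y_k\in\C^{2n}$. Then subtract $(S_k^{-1}c_k^T)[R]\,y_k$ from $w$.
\item Swap $w$ into the processor, which applies $S_{4L}^{1/2}[R]$ and discards it. This costs $8n$ gates.
\end{enumerate}
Step 2 is free. The addition does not involve $R$, because $c_k$ is real. In the subtraction, $y_k$ is a known vector, so $w$ is shifted by an affine function of the table positions, which is a Gaussian unitary.

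The outcomes $y_k$ are forgotten afterwards. By deferring the measurements, the effect on $X$ is that of applying~\eqref{eq:kalman} coherently and discarding the registers. The missing rescaling of $y_k$ by $1/\sqrt{v_k}$ is irrelevant: $v_k$ is real, so this rescaling does not depend on $X$, and it acts on a discarded register. We have therefore implemented $U[R(X)]$ followed by discarding.

\medskip\noindent\textbf{Part 4: Finite squeezing.} With width $\sigma\le1/n$, the table holds $R(X)+\sigma\Xi$, where the position variables $\Xi$ have a standard Gaussian distribution. Each subtraction then differs from the ideal one by $e^{-i\sigma\mathsf T}$, with $\mathsf T$ trilinear in $\Xi$, $y_k$ and the momenta of $w$.

For fixed $X$ and $\Xi$, every initial part of a block is a linear substitution. Since $\|S_k^{-1}\|\le1/L$ and there are $4L$ steps, this substitution and its inverse have norm at most $\mathrm{poly}(L)e^{C\sigma\|\Xi\|}$. Hence all register quadratures have fourth moments at most $\mathrm{poly}(n,N,E_0)$, in both the ideal and the actual process. Summing the errors $\sigma\|\mathsf T\psi\|$ over the ideal states $\psi$ gives a total of $\sigma\,\mathrm{poly}(n,N,E_0)$. So an inverse polynomial $\sigma$ achieves error $\beta$.

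The same moments bound the energy at the swaps. They also bound the energy of the table, whose momenta start at size $O(1/\sigma)$ and receive kicks bilinear in $y_k$ and the momenta of $w$.
\end{proof}

\subsection{Estimating a small occupation matrix}

\begin{lemma}\label{le:meter}
Let $\frac1{2n}\le r\le1$ and $0<\eta,\beta<1$. There is a protocol with $O(n^2/(\beta\eta^2))$ copies and $O(n^3/(\eta\sqrt\beta))$ gates that does the following. Given a zero-mean Gaussian state on at most $n$ modes with $\|J\|\le1$ and $\|J\|_F\le2\sqrt n\,r$, it outputs $\hat J\ge0$ such that $\|\hat J-J\|_F\le\eta\sqrt r$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
Pad the state to $n$ modes with vacua. Take $N=\lceil Cn^2/(\beta\eta^2)\rceil$ and $L=\lceil\sqrt{Nr/n}\rceil$, and then round $N$ up to a multiple of $L$. Prepare $X$ with the wavefunction $\phi$ of Lemma~\ref{le:bump} and apply Lemma~\ref{le:filter}. Measure the matrix-valued momentum $-i\nabla_X$ and divide the outcome by $\Theta=\sum_{l\le N}\theta_l\ge N/(60L)$ to obtain $\hat J$. Since $L\ge c\sqrt N/n$, this takes $O(n^2\sqrt N)$ gates.

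We analyze the ideal channel. Purify each copy, and let $\chi_l(X)$ be the $l$-th purified copy after $V_l(X)$. The joint wavefunction is $\phi(X)\bigotimes_l\chi_l(X)$. For a Hermitian direction $B$, put
\[
m_l(B)=\ip{\chi_l}{-i\partial_B\chi_l}\in\mathbb R,\qquad\tau_l(B)=\|(-i\partial_B-m_l(B))\chi_l\|^2.
\]
The centered derivatives of different copies are orthogonal, and $\phi$ is real. Summing over an orthonormal basis of directions gives
\begin{equation}\label{eq:mse}
\Theta^2\,\E\|\hat J-J\|_F^2=\int\|\nabla\phi\|_F^2+\int\phi^2\sum_B\Big[\Big(\sum_lm_l(B)-\Theta\Tr(JB)\Big)^2+\sum_l\tau_l(B)\Big].
\end{equation}

We have $m_l(B)=\Tr(Jh)$, where $h$ is the Hermitian matrix
\[
h=-iV_l^\dagger\partial_BV_l=\theta_lB-i\|\im g_l\|^2\,\iota^\dagger R\,\partial_BR\,\iota.
\]
So the linear functional $B\mapsto m_l(B)-\theta_l\Tr(JB)$ has Euclidean norm at most $2\|J\|_F/L^2$. The squared terms in~\eqref{eq:mse} therefore sum to at most $16N^2nr^2/L^4$.

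Splitting $\partial_BV_l$ into its parts inside and outside the range of $V_l$ gives
\[
\tau_l(B)=\mathrm{Var}_\rho(\hat a^\dagger h\hat a)+\Tr\big[J(\partial_BV_l^\dagger\partial_BV_l-h^2)\big].
\]
By Wick's theorem, the variance is a sum of two pairings. One equals $\Tr[h(I+J)hJ]$, and Cauchy--Schwarz bounds the other by the same quantity. Using $\|J\|\le1$ and $\Tr J\le2nr$, we get
\[
\tau_l(B)\le4\|\partial_BV_l\|^2\Tr J\le32\,nr\|B\|^2/L^2.
\]
Since $\tau_l$ is a quadratic form, its sum over the basis equals its mean at a standard Gaussian $B$. This is $O(n^2r/L^2)$. Altogether,
\[
\E\|\hat J-J\|_F^2\le C\Big(\frac{L^2n^3}{N^2}+\frac{nr^2}{L^2}+\frac{n^2r}N\Big)\le\frac{Cn^2r}N.
\]
Apply Markov's inequality with failure probability $\beta/2$, implement the channel to error $\beta/2$, and read the momentum on a sufficiently fine grid. Restricting $\hat J$ to the original modes and taking its positive part does not increase the error.
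\end{proof}

\subsection{Proof of Theorem~\ref{th:upper}}

Put $\eta=c\eps/\log^{3/2}(n/\eps)$, $k=\lceil\log_2n\rceil$ and $r_j=2^{-j}$.

\medskip\noindent\textbf{Part 1: A Gaussian first estimate.} Obtain $\mu_0$ and $\Sigma_0$ from Fact~\ref{f:pilot}. Abort unless $I/(8\bar E)\le\Sigma_0\le2\bar EI$. This condition holds whenever the estimate succeeds, since $I/(4\bar E)\le\Sigma\le\bar EI$. By Fact~\ref{f:pert}, using the mean $\mu_0$ costs $O(\eta)$ in trace distance. A balanced beam splitter turns two copies of $\rho(\mu,\Sigma)$ into one copy of $\rho(0,\Sigma)$, so from now on the mean is zero.

Apply the symplectic map that brings $\Sigma_0$ to Williamson form, and work in this frame. The map has norm $\mathrm{poly}(\bar E)$ even if the estimate failed. Hence Lemma~\ref{le:filter} gives the stated gate energy in all later steps.

Call a mode \emph{cold} if its variance in $\Sigma_0$ is at most $1$, and \emph{hot} otherwise. Let $\mathcal H_0$ be the one-photon space of the cold modes and $J$ their true occupation matrix. On success, $\|J\|\le\frac12+\eta\le1$.

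\medskip\noindent\textbf{Part 2: Refining the cold modes.} For $j=0,\dots,k$, apply Lemma~\ref{le:meter} to the modes in $\mathcal H_j$, with $r=r_j$ and $\beta=1/(10(k+1))$. This gives an estimate $\hat J_j$ of the compression $J_j$ of $J$ to $\mathcal H_j$. For $j<k$, let $\mathcal H_{j+1}$ be spanned by the eigenvectors of $\hat J_j$ with eigenvalue at most $r_{j+1}$.

The hypothesis of the lemma holds at $j=0$. It propagates, because $r_j\ge1/n$ for $j<k$ and so
\[
\|J_{j+1}\|_F\le\sqrt n\,r_{j+1}+\eta\sqrt{r_j}\le2\sqrt n\,r_{j+1}.
\]
All steps, including Part 1, succeed with probability at least $0.8$. Part 2 uses $O((k+1)^2n^2/\eta^2)$ copies and $O((k+1)^{3/2}n^3/\eta)$ gates, as claimed.

Let $\hat J$ be block diagonal, equal to $\hat J_j$ on $\mathcal H_j\ominus\mathcal H_{j+1}$ for $j<k$ and to $\hat J_k$ on $\mathcal H_k$. Let $\hat\Sigma$ be the covariance of $\rho_{\hat J}$ on the cold modes, direct sum with $\Sigma_0$ on the hot modes. This is a valid covariance. We output it, transformed back to the original frame, together with the mean $\mu_0$.

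\medskip\noindent\textbf{Part 3: The trace distance.} Diagonalize $\hat J$ block by block. Then $\hat\Sigma$ is thermal, with variances $\nu_a\in[\frac12,2]$ on cold modes and $\nu_a>1$ on hot modes. The matrices $\Sigma$, $\Sigma_0$ and $\hat\Sigma$ are within constant factors of each other.

Let $Y_+$ and $Y_-$ be the real forms of the positive and negative parts of $J_k-\hat J_k$, each increased by $(\eta/n)\hat\Sigma$. We have $\|J_k-\hat J_k\|_1\le\sqrt n\,\eta\sqrt{r_k}\le\eta$. By Fact~\ref{f:pert}, adding $Y_-$ to $\Sigma$ or $Y_+$ to $\hat\Sigma$ moves the corresponding state by $O(\eta)$.

It remains to compare these two enlarged covariances. Put $Z=(\Sigma+Y_-)-(\hat\Sigma+Y_+)$, and evaluate~\eqref{eq:metric} at $\hat\Sigma$, omitting terms with zero numerator.
\begin{itemize}
\item If $a$ and $b$ both lie in $\mathcal H_k$, then $Z^+_{ab}=0$.
\item For any other cold pair, let $j<k$ be the last level containing both. Then $Z^+_{ab}$ represents the entry $(J_j-\hat J_j)_{ab}$, because $\hat J_j$ preserves $\mathcal H_{j+1}$. One of the two estimated occupations exceeds $r_j/2$, so $\nu_a\nu_b-\frac14\ge r_j/4$. Each level contributes $O(\eta^2)$.
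\item All remaining parts of $Z$ agree with those of $\Sigma-\Sigma_0$ and have denominators at least $\nu_a\nu_b/2$. By Fact~\ref{f:pilot}, they contribute $O(\eta^2)$ in total.
\end{itemize}
So $Z$ lies in the range of $\mathcal M_{\hat\Sigma}$, and $\ip Z{\mathcal M_{\hat\Sigma}^{-1}Z}\le C(k+1)\eta^2$.

Along the path $\Sigma(x)=\hat\Sigma+Y_++xZ$, for $0\le x\le1$, we have
\[
\Sigma(x)\pm\tfrac i2\Omega\ \ge\ (1-x)(\hat\Sigma\pm\tfrac i2\Omega)+\tfrac\eta n\hat\Sigma\ \ge\ \big(1-x+\tfrac\eta{2n}\big)(\hat\Sigma\pm\tfrac i2\Omega).
\]
The middle expression is positive definite, so Fact~\ref{f:qfi} applies along the path. It also gives $\mathcal M_{\Sigma(x)}\ge(1-x+\frac\eta{2n})^2\mathcal M_{\hat\Sigma}$. The trace distance between the endpoints is therefore at most
\[
C\eta\sqrt{k+1}\int_0^1\frac{dx}{1-x+\eta/(2n)}\le C\eta\log^{3/2}(2n/\eta).
\]
For a sufficiently small constant $c$ in the definition of $\eta$, the errors add up to at most $\eps$.\qed

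\begin{thebibliography}{CMMP26}\small

\bibitem[AAL23]{AAL} J. Arbas, H. Ashtiani, and C. Liaw. Polynomial time and private learning of unbounded Gaussian mixture models. ICML, 2023.

\bibitem[ACGN23]{ACGN} J. van Apeldoorn, A. Cornelissen, A. Gily\'en, and G. Nannicini. Quantum tomography using state-preparation unitaries. SODA, 2023.

\bibitem[AK65]{AK} E. Arthurs and J. L. Kelly. On the simultaneous measurement of a pair of conjugate observables. \emph{Bell Syst. Tech. J.} 44, 1965.

\bibitem[APS11]{APS} Y. Abbasi-Yadkori, D. P\'al, and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

\bibitem[BK98]{BK} S. L. Braunstein and H. J. Kimble. Teleportation of continuous quantum variables. \emph{Phys. Rev. Lett.} 80, 869, 1998.

\bibitem[BMEM25]{BMEM} L. Bittel, F. A. Mele, J. Eisert, and A. A. Mele. Energy-independent tomography of Gaussian states. arXiv:2508.14979.

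\bibitem[CFG$^+$26]{CFG} S. Chen, M. Fanizza, F. Girardi, L. Lami, F. A. Mele, M. Walter, and F. Witteveen. Optimal tomography of bosonic and fermionic Gaussian states. arXiv:2607.11847.

\bibitem[CGYZ26]{CGYZ} S. Chen, W. Gong, Q. Ye, and Z. Zhang. The log log jam in Gaussian state tomography. arXiv:2607.12983.

\bibitem[CMF$^+$26]{CMF} S. Chen, F. A. Mele, M. Fanizza, A. Li, Z. Mann, H.-Y. Huang, Y. Chen, and J. Preskill. What resources are needed for optimal learning of bosonic Gaussian states? arXiv:2603.18136.

\bibitem[CMMP26]{CMMP} S. Chen, A. A. Mele, F. A. Mele, and J. Preskill. When are bosonic Gaussian states classical to learn? arXiv:2609.26705.

\bibitem[GL95]{GL} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

\bibitem[Jor05]{Jor} S. P. Jordan. Fast quantum algorithm for numerical gradient estimation. \emph{Phys. Rev. Lett.} 95, 050501, 2005.

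\bibitem[Kai68]{Kai} T. Kailath. An innovations approach to least-squares estimation, Part I. \emph{IEEE Trans. Automat. Control} 13, 1968.

\bibitem[KP70]{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski. The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34, 1970.

\bibitem[MMB$^+$25]{MMB} F. A. Mele, A. A. Mele, L. Bittel, et al. Learning quantum states of continuous-variable systems. \emph{Nature Physics}, 2025.

\bibitem[Mon13]{Mon} A. Monras. Phase space formalism for quantum estimation of Gaussian states. arXiv:1303.3682.

\bibitem[Rub26a]{Rub1} R. Rubin. Entangled measurements are necessary for optimal tomography of mixed fermionic Gaussian states and of bosonic Gaussian states near the vacuum. arXiv:2609.23189.

\bibitem[Rub26b]{Rub2} R. Rubin. Sample complexity of learning fermionic and bosonic Gaussian states with single-copy and entangled measurements. arXiv:2611.13428.

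\bibitem[\v Saf19]{Saf} D. \v Safr\'anek. Estimation of Gaussian quantum states. \emph{J. Phys. A} 52, 035304, 2019.

\bibitem[WZ25]{WZ} Y. Wang and S. Zhou. Limitations of Gaussian measurements in quantum imaging. arXiv:2503.06363.

\end{thebibliography}
\end{document}
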